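# The price of total robustness in nonlinear regression with classical measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the joint law of a latent covariate and a response can be learned when the regression model and the measurement error law are both misspecified. The covariate and regression function are bounded, the errors are additive and independent, and there is no side information. The loss is a maximum mean discrepancy whose covariate kernel is band-limited. Let $\Delta$ be the regression misspecification, $\rho$ the misspecification of the measurement error law, and $\varepsilon$ the fraction of adversarial outliers. For curved polynomial or rational working families, under a generic rank condition on the covariate law, the minimax risk is of order
$$n^{-1/2}+\varepsilon+\min(\rho,\Delta^2).$$
This order is exact for one covariate and a fixed degree. Otherwise it holds up to a logarithmic factor on the first two terms. An estimator that uses no model for the errors attains the bound with $\Delta^2$, even under Cauchy tails. However, no estimator is uniformly consistent under the sole premise that one of the two working models is right. For one covariate, the same bias floor holds for smooth monotone families with slopes bounded below, when $\Delta$ is measured uniformly. For the logistic sigmoid, an unknown error law rules out every polynomial rate.

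## 1 Introduction

### 1.1 Background and motivation

A correction for covariate measurement error (ME) relies on a model for the regression and a model for the error, and usually neither is exact. Chen, Dellaporta, Berrett and Damoulas (2025) call a procedure *totally robust* if it withstands ME together with failures of both models. They target the joint law of the latent covariate and the response, in maximum mean discrepancy (MMD). Their Theorem 2 bounds the asymptotic error by a multiple of the square root of a sum of three Kullback–Leibler divergences, one for each model component. They end by asking for near-minimax rates under contamination and ME, with explicit dependence on the level of misspecification. We give such rates for classical ME and a bounded covariate.

*With a known ME law*, Fan and Truong (1993) obtain nonparametric rates and Butucea and Taupin (2008) study parametric regression. Vashistha et al. (2026) give root-$n$ MMD estimators for a correctly specified parametric latent law. Meister (2004) shows how badly deconvolution can fail when the assumed error law is wrong.

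*With an unknown ME law*, identification without side information goes back to Reiersøl (1950) for linear regression; see Nghiem et al. (2020) for estimation. Schennach and Hu (2013) identify nonparametric regressions on one covariate. Gassiat, Le Corff and Lehéricy (2022) identify light-tailed multivariate signals, and Capitao-Miniconi and Gassiat (2023) apply that approach to spheres. These last two papers also state almost parametric rates for the latent characteristic function, and the first has an erratum. We do not use those rates: Theorems 1 and 4 below show that uniform rates need conditions beyond identification. Evdokimov and Zeleneev (2026) obtain root-$n$ estimators when the ME variance shrinks with $n$.

*Under misspecification*, minimum-distance estimators typically incur an error linear in the departure from the model (Donoho and Liu, 1988; Alquier and Gerber, 2024). The same is true of moment estimators (Armstrong and Kolesár, 2021). This suggests that the separate misspecifications in an ME problem should add up. We show that only the smaller of two terms matters, and that the regression term is quadratic.

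### 1.2 Problem setting

Let $\mathcal X=[-1,1]^d$ and
$$W=X+N,\qquad Y=g^0(X)+E,$$
where $X\in\mathcal X$, $N\in\mathbb R^d$ and $E\in\mathbb R$ are independent. The coordinates of $N$ may be dependent. An adversary inspects $n$ independent copies of $(W,Y)$ and replaces at most $\varepsilon n$ of them. We write $\mathbb P_n$ for the resulting empirical law.

The analyst has a working family $\{g_\theta:\theta\in\Theta\}$ with $|g_\theta|\le M$ on $\mathcal X$. The working error laws $F_N,F_E$ are centred and nondegenerate Gaussians. Fix a class $\mathcal P$ of laws on $\mathcal X$, an exponent $\kappa\in(0,1]$ and a frequency $\omega>0$. Fix also a constant $L$ larger than the value of $\mathbb E|N|^\kappa+\mathbb E|E|^\kappa$ under the working laws.

A data-generating process (DGP) $\mathfrak m=(\mathbb P_X^0,g^0,F_N^0,F_E^0)$ is *admissible* if $\mathbb P^0_X\in\mathcal P$, $g^0$ is measurable with $|g^0|\le M$, and
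$$\mathbb E|N|^\kappa+\mathbb E|E|^\kappa\le L,\qquad \mathbb E\sin(\omega N_i)=\mathbb E\sin(\omega E)=0\quad(i\le d).\tag{1}$$
The sine conditions replace the zero-mean convention, since the errors need not have means. They hold for symmetric errors, and any law satisfies them after a translation. All DGPs below are admissible.

The two levels of misspecification are
$$\Delta(\mathfrak m)=\inf_\theta\|g^0-g_\theta\|_{L^2(\mathbb P_X^0)},\qquad \rho(\mathfrak m)=\operatorname{TV}(F_N^0,F_N).$$
We write $\Delta_\infty(\mathfrak m)$ when the supremum norm replaces the $L^2$ norm. The outcome noise is restricted only by (1).

### 1.3 Main contributions

Table 1 summarizes the results. The main one is Theorem 2. It gives an estimator whose error is quadratic in $\Delta$ and does not depend on $\rho$. For one covariate and clean data, this estimator is root-$n$ consistent whenever $\Delta=O(n^{-1/4})$, with both error laws unknown. By comparison, the limiting bound of Chen et al. (2025) is at least of order $\rho+\Delta$ when the Gaussian outcome noise is correctly specified. Their bound does cover more kernels, as well as Berkson ME.

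| Working family | Minimax MMD risk | Result |
|---|---|---|
| Contains a smooth function | At least of order $n^{-1/2}+\varepsilon+\min(\rho,\Delta^2)$ | Theorem 1 |
| Curved rational, with a rank condition | That order, up to logarithms on $n^{-1/2}+\varepsilon$; exact for $d=1$ and fixed degree | Theorem 2 |
| Smooth, slopes bounded below, $d=1$ | Of order $\min(\rho,\Delta_\infty^2)$ as $n\to\infty$, $\varepsilon\to0$ | Theorems 1 and 3 |
| Logistic sigmoid, $d=1$ | Slower than every power of $n$ for fixed $\rho>0$, even if $\Delta=\varepsilon=0$ | Theorem 4 |

*Table 1: Results for the band-limited loss of Section 2.1. Lower bounds require $\mathcal P$ to be rich enough.*

## 2 Methodology

### 2.1 MMD target

Write $\varphi_Q$ for the characteristic function of a measure $Q$, and $\varphi_N,\varphi_E$ for those of the errors. Put $\Omega=[-\omega,\omega]^{d+1}$. We always take $\omega$ so small that $\omega(d+M)\le1/4$ and that the moment bound in (1) forces $|\varphi_N-1|,|\varphi_E-1|\le1/4$ on $\Omega$.

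Let $k=k_Xk_Y$, where $k_Y$ is Gaussian and $k_X$ has a spectral probability density supported in $[-\omega,\omega]^d$. A product of sinc kernels is an example. If $\Lambda$ is the spectral measure of $k$, then
$$\operatorname{MMD}^2(Q,Q')=\int|\varphi_Q-\varphi_{Q'}|^2\,d\Lambda.\tag{2}$$
By analyticity in the covariate frequency, $k$ is characteristic on $\mathcal X\times\mathbb R$.

The target is the law $\mathbb P^{\mathfrak m}_{XY}$ of $(X,Y)$, and the minimax risk is
$$R_n(\varepsilon,\rho,\Delta)=\inf_{\hat{\mathbb P}}\ \sup\ \mathbb E\operatorname{MMD}(\hat{\mathbb P},\mathbb P^{\mathfrak m}_{XY}).$$
The supremum is over adversaries and over DGPs with $\rho(\mathfrak m)\le\rho$ and $\Delta(\mathfrak m)\le\Delta$. Replacing $\Delta(\mathfrak m)$ by $\Delta_\infty(\mathfrak m)$ defines $R_n^\infty\le R_n$. Taking $\rho=1$ leaves the ME law unknown.

### 2.2 Penalized minimum-distance estimator

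Compare laws of the observations through
$$\|Q-Q'\|_\star=\sup_\Omega|\varphi_Q-\varphi_{Q'}|+\operatorname{MMD}(Q,Q')\le4.$$
Let $\psi_0(x)=x$, and let $\psi_\nu(x)=x\{\nu+\log(4/x)\}^\nu$ for integers $\nu\ge1$. On $[0,4]$ these functions are increasing, concave and subadditive. Define $\hat{\mathfrak m}$ as a minimizer, to within $n^{-1/2}$, of
$$\psi_\nu\big(\|\mathbb P_n-\mathbb P^{\mathfrak m}_{WY}\|_\star\big)+\Delta(\mathfrak m)^2\tag{3}$$
over admissible DGPs. Searching over a countable dense set of pairs $(\mathbb P^{\mathfrak m}_{WY},\Delta(\mathfrak m))$ makes the choice measurable. The estimator uses neither the working error laws nor the values of $\varepsilon$, $\rho$ and $\Delta$.

The reason for the square is as follows. If $g_\theta=p/q$, then any bounded multiple of $\{q(x)y-p(x)\}^2$ has expectation $O(\Delta^2)$ at $(X,g^0(X))$. We prove that for a curved graph these restrictions suffice to separate the signal from both errors in a stable way. This resembles Neyman orthogonality (Chernozhukov et al., 2018), but no estimate of $g^0-g_\theta$ is needed.

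### 2.3 Posterior bootstrap

Following Lyddon et al. (2018), place a Dirichlet process prior with fixed concentration on the law of $(W,Y)$. Replacing $\mathbb P_n$ in (3) by a posterior draw gives a posterior draw of $\hat{\mathfrak m}$.

## 3 Theoretical assessments

### 3.1 Notation and assumptions

Let $\varepsilon,\rho,\Delta\in[0,1]$ and $r_n=n^{-1/2}+\varepsilon$. Constants $c,C>0$ may depend on the fixed objects of Sections 1.2 and 2, but not on $n,\varepsilon,\rho,\Delta$ or the DGP. Proofs are in Appendix A.

**A1 (Curved rational family).** We have $g_\theta=p_\theta/q_\theta$, where $\theta$ is the coefficient vector of two real polynomials of degree at most $m$. The set $\Theta$ is compact. For every $\theta$, $q_\theta\ge1$ on $\mathcal X$ and $\det\nabla^2g_\theta\not\equiv0$.

**A2 (Rank condition).** The class $\mathcal P$ is weakly closed. For every $\theta$ and every law in $\mathcal P$, no nonzero polynomial $h$ of degree at most $4m$ satisfies
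$$\mathbb E\{h(X)/q_\theta(X)^2\mid g_\theta(X)\}=0.$$

**A3 (Richness, for lower bounds).** There is a $C^\infty$ density $f$, supported in the interior of $\mathcal X$, with the following property. The class $\mathcal P$ contains every law that is weakly close enough to $f$ and has a density bounded by $2\max f$.

**Remark 1.** For $d=1$, the curvature condition only excludes affine functions. Thus A1 covers quadratic Engel curves, Michaelis–Menten curves and Hill curves with integer exponent. If every $g_\theta$ is strictly monotone, A2 and A3 hold for the class of all densities bounded by 2. In any dimension, the rank condition holds on a weakly open and dense set of covariate laws (Appendix B).

### 3.2 Lower bound

**Theorem 1.** *Assume A3 and that some $g_\theta$ is $C^\infty$ on $\mathcal X$.*

*(a) For all small $\tau>0$ and all $n$, there are DGPs $\mathfrak m_A,\mathfrak m_B$ with*
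$$\Delta_\infty(\mathfrak m_A)=0,\quad\rho(\mathfrak m_A)\le C\tau^2,\qquad \rho(\mathfrak m_B)=0,\quad\Delta_\infty(\mathfrak m_B)\le C\tau,$$
*such that every estimator has risk at least $c\tau^2$ under one of them, even without contamination.*

*(b) We have $R_n^\infty(\varepsilon,\rho,\Delta)\ge c\{r_n+\min(\rho,\Delta^2)\}$.*

Each DGP in (a) has one working model exactly right, so uniform double robustness is impossible. This is compatible with pointwise identification, because $\mathfrak m_B$ varies with $n$.

### 3.3 Minimax rate: rational families

**Theorem 2.** *Assume A1–A2 and let $\omega$ be sufficiently small. There is an integer $\nu$ such that, for every admissible $\mathfrak m$ and every adversary,*
$$\mathbb E\operatorname{MMD}(\mathbb P^{\hat{\mathfrak m}}_{XY},\mathbb P^{\mathfrak m}_{XY})\le C\{\psi_\nu(r_n)+\Delta(\mathfrak m)^2\}.$$
*The same bound holds for a posterior bootstrap draw. Moreover,*
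$$R_n(\varepsilon,\rho,\Delta)\le C\{\psi_\nu(r_n)+\min(\rho,\Delta^2)\}.$$
*If $d=1$ and $\max(\deg p_\theta,\deg q_\theta)=m$ for all $\theta$, one can take $\nu=0$. If A3 holds as well, then*
$$R_n(\varepsilon,\rho,\Delta)\asymp n^{-1/2}+\varepsilon+\min(\rho,\Delta^2).$$

The bound with $\rho$ is attained by a second estimator, which penalizes $\rho(\mathfrak m)$. By Theorem 1(a), no single estimator attains the minimum for all $(\rho,\Delta)$ at once. The analyst has to decide which working model to trust.

The quadratic dependence also holds for regression coefficients, whose definition involves no kernel. Let $\pi(x)$ list the monomials of degree at most $m$, and define the least-squares coefficient
$$\theta_{\rm LS}(\mathfrak m)=\{\mathbb E\,\pi(X)\pi(X)^{\mathsf T}\}^{-1}\,\mathbb E\,\pi(X)g^0(X).$$

**Corollary 1.** *Assume A1–A2 with $q_\theta\equiv1$, and let $\omega$ be sufficiently small. For a possibly larger $\nu$ in (3),*
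$$\mathbb E|\theta_{\rm LS}(\hat{\mathfrak m})-\theta_{\rm LS}(\mathfrak m)|\le C\{\psi_\nu(r_n)+\Delta(\mathfrak m)^2\}.$$
*If $d=1$, $m=2$ and A3 holds, every estimator of $\theta_{\rm LS}$ has worst-case risk at least $c\Delta^2$ over $\{\Delta(\mathfrak m)\le\Delta\}$.*

### 3.4 Bias floor: monotone families

The next result allows an arbitrary, possibly nonparametric, index set $\Theta$ and an arbitrary class $\mathcal P$.

**Theorem 3.** *Let $d=1$. Suppose that, for some $\lambda>0$, we have $|g_\theta(x)-g_\theta(x')|\ge\lambda|x-x'|$ for all $\theta,x,x'$. Then*
$$\limsup_{n\to\infty,\ \varepsilon\to0}R_n^\infty(\varepsilon,\rho,\Delta)\le C\min(\rho,\Delta^2).$$

### 3.5 Slow convergence: the sigmoid

Theorem 3 covers the sigmoid family of Chen et al. (2025) on compact sets of nondegenerate parameters. The finite-sample rate of Theorem 2 does not extend to that family.

**Theorem 4.** *Let $d=1$ and let $\mathcal P$ contain all densities bounded by 1. Suppose that some $g_\theta$ extends to a meromorphic function on $\mathbb C$ with a nonzero, purely imaginary period. Then, for every $\gamma>0$,*
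$$R_n^\infty(0,\rho,0)\ge c_\gamma\min(\rho,n^{-\gamma}).$$

This applies to logistic, exponential and Gompertz curves. Thus, when the ME law is unknown, a correct rational sigmoid permits root-$n$ recovery of the latent law, while a correct logistic sigmoid permits no polynomial rate.

## 4 Discussion

Total robustness cannot hold uniformly, but a second-order version of it can. For curved rational families, one may discard both error models at a cost quadratic in the regression misspecification, and that cost is optimal.

Several questions remain. We do not treat Berkson ME, unbounded covariates, or the MMD projection parameter of Chen et al. (2025). Our MMD upper bounds use a band-limited $k_X$. The constants come from compactness arguments, and we give no efficient algorithm for (3). We do not know the exact rate for the sigmoid, or whether the logarithm is needed when $d\ge2$.

# Supplementary Material

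Appendix A contains the proofs, and Appendix B verifies Remark 1. Frequencies are written $(s,t)\in\mathbb R^d\times\mathbb R$, and $e_i$ is the $i$th unit vector. We put $D=-i\partial$, and $\|\cdot\|_j$ is the $C^j$ norm on $\Omega$.

## A Proofs

### A.1 Proof of Theorem 1

We use Le Cam's two-point bound. If two laws of the sample are within total variation $1/2$, every estimator has risk at least a quarter of the distance between the targets under one of them.

*Part (a).* Rapid oscillation of the graph will imitate ME. Related perturbations appear in manifold deconvolution (Genovese et al., 2012).

Let $g=g_\theta$ be smooth, let $X\sim f$, and let $Z$ be an independent random sign. Let $\mathfrak m_A$ have covariate $X$, regression function $g$, outcome noise $F_E$, and ME $N+\tau Ze_1$ with $N\sim F_N$. The Gaussian density has integrable second derivatives, so $\rho(\mathfrak m_A)\le C\tau^2$.

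For an integer $K$, put $z_K(x)=(-1)^{\lfloor2Kx_1/\tau\rfloor}$. This function is invariant under shifts by $\pm\tau e_1$. Hence $S_K(x)=x+\tau z_K(x)e_1$ is a measure-preserving bijection of $\mathbb R^d$. Let $\mathfrak m_B$ have covariate $S_K(X)$ and errors $F_N,F_E$. Its regression function is $g\circ S_K^{-1}$ on $S_K(\operatorname{supp}f)$ and $g$ elsewhere. Then $\Delta_\infty(\mathfrak m_B)\le C\tau$, and both DGPs are admissible for small $\tau$.

As $K\to\infty$, $(X,z_K(X))$ converges weakly to $(X,Z)$. Gaussian convolution turns weak convergence into convergence in total variation. So for large $K$ the two laws of the $n$-sample are within $1/2$.

Let $\varphi_A$ be the characteristic function of $\mathbb P^{\mathfrak m_A}_{XY}$. That of $\mathbb P^{\mathfrak m_B}_{XY}$ tends to $\varphi_A(s,t)\cos(\tau s_1)$. By (2), the squared MMD between the targets tends to
$$\int|\varphi_A|^2(1-\cos\tau s_1)^2\,d\Lambda\ge c\tau^4.$$

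*Part (b).* Taking $\tau^2=c\min(\rho,\Delta^2)$ in (a) gives the last term. For the other two, start from $(f,g,F_N,F_E)$ and multiply the density of $F_E$ by $1+\lambda w$. Here $w\not\equiv0$ is continuous and even, $|w|\le1$, and $\int w\,dF_E=0$. The target moves by $c\lambda$ in MMD. The law of one observation moves by at most $\lambda$ in total variation and $\lambda^2$ in $\chi^2$ divergence.

Choosing $\lambda=cn^{-1/2}$ gives the term $n^{-1/2}$. Now choose $\lambda=c\varepsilon$ with $c\le1/2$. The two samples can be coupled to differ in at most $\varepsilon n$ places with probability at least $1/2$. On that event the adversary turns one sample into the other, which gives the term $\varepsilon$. ∎

### A.2 Proof of Theorem 2

We first prove four lemmas and a stability inequality.

**Lemma 1.** *If $\sigma$ is a difference of two probability measures on a fixed cube, then $\|\varphi_\sigma\|_j\le C_j\psi_{2j}(\|\varphi_\sigma\|_0)$.*

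*Proof.* We may assume $x=\|\varphi_\sigma\|_0>0$. Let $K=\lceil1+\log(4/x)\rceil$. The Taylor polynomial of $\varphi_\sigma$ of degree $K$ has $C^j$ error at most $C_je^{-K}\le C_jx$. Markov's inequality for polynomials, applied in each variable, bounds its $C^j$ norm by $C_jK^{2j}x$. ∎

Fix $\theta\in\Theta$ and a law in $\mathcal P$, and write $g=p/q$ for $g_\theta$. Let $\mathcal V$ be the space of complex polynomials in $x$ of degree at most $4m$, with any norm $|\cdot|$. For $h\in\mathcal V$ define
$$I_h(s,t)=\mathbb E\big[e^{is\cdot X+itg(X)}h(X)/q(X)^2\big],\qquad I_*=I_{q^4}.$$
Then $\operatorname{Re}I_*\ge1/2$ on $\Omega$. We use two further facts.

**(F1)** For sufficiently small $\omega$, the map $h\mapsto I_h(s,\cdot)$ is injective for all $s\in[-\omega,\omega]^d$, all $\theta$ and all laws in $\mathcal P$. Otherwise there are $s_l\to0$ and unit vectors $h_l$ with $I_{h_l}(s_l,\cdot)\equiv0$, along some sequence in the compact set $\Theta\times\mathcal P$. A limit point contradicts A2. Since $I_h$ is entire, injectivity persists after restriction to $|t|\le\omega$.

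**(F2)** For $t_0\in\mathbb C$ and bounded $w>0$, the function $s\mapsto\mathbb E[w(X)e^{is\cdot X+it_0g(X)}]$ is nonzero on a dense open subset of $\mathbb R^d$. Indeed, it is the transform of a nonzero compactly supported measure.

Let $G_0$ be the characteristic function of $(X,g(X))$. For smooth functions $a(s)$ and $b(t)$, put
$$\Pi(x,y)=q(x)y-p(x),\qquad\mathcal L=\Pi(D)^2,\qquad T(a,b)=\mathcal L[G_0\,(a+b)].$$
Call $(a,b)$ *normalized* if $a(0)=b(0)=0$, $a(-s)=\overline{a(s)}$ and $b(-t)=\overline{b(t)}$. Set
$$\zeta(a,b)=\sum_i|\operatorname{Im}a(\omega e_i)|+|\operatorname{Im}b(\omega)|.$$

**Lemma 2.** *For every $j$ there are $J$ and $C$ such that, uniformly over $\Theta\times\mathcal P$ and smooth normalized pairs,*
$$\|a\|_j+\|b\|_j\le C\{\|T(a,b)\|_J+\zeta(a,b)\}.$$

*Proof.* Define
$$R(x,u)=q(x+u)p(x)-p(x+u)q(x)=-q(x)^2\nabla g(x)\cdot u+O(|u|^2).\tag{4}$$
We have $\Pi(x+u,g(x))=R(x,u)/q(x)$ and $\Pi(x,g(x)+v)=q(x)v$. Leibniz's rule therefore gives
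$$T(a,b)(s,t)=I_{h_s}(s,t)+\beta(t)I_*(s,t),\tag{5}$$
where
$$\beta_0=D^2b(0),\qquad\beta=D^2b-\beta_0,\qquad h_s=R(\cdot,D)^2a(s)+\beta_0q^4\in\mathcal V.$$
Call a function *controlled* if, for each $j$, its $C^j$ norm is at most $C\|T(a,b)\|_J$ for some uniform $C$ and $J$.

*Step 1: $\beta$ and $s\mapsto h_s$ are controlled.* Let $\mathcal J_sh=I_h(s,\cdot)/I_*(s,\cdot)\in L^2(-\omega,\omega)$. By (F1), $\mathcal J_s$ has the left inverse $\mathcal J_s^+=(\mathcal J_s^*\mathcal J_s)^{-1}\mathcal J_s^*$. This inverse and its $s$-derivatives are jointly continuous in $s$, $\theta$ and the covariate law. With $T_*=T(a,b)/I_*$, equation (5) yields
$$\beta=T_*(0,\cdot)-\mathcal J_0h_0,\qquad h_s=\mathcal J_s^+\{T_*(s,\cdot)-\beta\}.\tag{6}$$
It therefore suffices to prove $|h_0|\le C\|T(a,b)\|_0$.

If this fails, take a sequence with $|h_0|=1$ and $\|T(a,b)\|_0\to0$. By compactness and (6), a subsequence converges to a solution of
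$$I_{h_s}(s,t)+\beta(t)I_*(s,t)=0\ \text{ on }\Omega,\qquad\beta(0)=0,\qquad|h_0|=1.$$
Here $\beta=-I_{h_0}(0,\cdot)/I_*(0,\cdot)$ is meromorphic on $\mathbb C$, and for each $s$ the equation extends to complex $t$. Given $t_0\in\mathbb C$, (F2) provides $s$ with $I_*(s,t_0)\ne0$. Hence $\beta$ is entire.

On the imaginary axis, $-\beta$ is an average of $h_0/q^4$ under a probability measure, so it is bounded there. In the upper and in the lower half-plane, $\beta$ is a ratio of bounded holomorphic functions: multiply numerator and denominator by $e^{\pm iMt}$.

Krein's theorem states that an entire function with this last property has exponential type $\max_\pm\limsup_{y\to\infty}y^{-1}\log|\beta(\pm iy)|$ (Rosenblum and Rovnyak, 1994, Chapter 6). So $\beta$ has type zero. Being bounded on a line, it is constant by the Phragmén–Lindelöf principle. Thus $\beta=0$, and (F1) gives $h_0=0$, a contradiction.

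*Step 2: high derivatives of $a$ are controlled.* Write $R(x,u)^2=\sum_\gamma x^\gamma R_\gamma(\theta,u)$. If all $R_\gamma$ vanish at $u\in\mathbb C^d$, then $u$ is a period of $g$. A rational function with period $u$ is constant along the direction $u$, so $(\nabla^2g)u=0$. Curvature then forces $u=0$. This argument also holds for complex $\theta$.

Given $\theta_0\in\Theta$, choose $x_0$ such that the polynomial
$$H(\theta)=q_\theta(x_0)^{3d+1}\det\nabla^2g_\theta(x_0)$$
is nonzero at $\theta_0$. Then $H(\theta)u_i$ vanishes at all common complex zeros $(\theta,u)$ of the $R_\gamma$. By Hilbert's Nullstellensatz, a power of $H(\theta)u_i$ lies in the ideal that they generate. A finite cover of $\Theta$ now gives
$$u_i^K=\sum_\gamma Q_{i\gamma}(u)R_\gamma(\theta,u),$$
where $K$ and the degrees and coefficients of the polynomials $Q_{i\gamma}$ are bounded uniformly in $\theta$.

The functions $R_\gamma(\theta,D)D_ia$ are the coefficients of $D_ih_s$, so they are controlled. Hence $D_i^{K+1}a$ is controlled, and so is every derivative of $a$ of order above $dK$.

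*Step 3: descent.* Suppose all derivatives of order above $l\ge2$ are controlled, and let $|\alpha|=l-2$. Apply $D^\alpha$ to $h_s$ and use (4). This shows that
$$q^4\Big\{\sum_{i,i'}\partial_ig\,\partial_{i'}g\;D_iD_{i'}D^\alpha a(s)+\mathbf 1_{\{l=2\}}\beta_0\Big\}$$
is a controlled $\mathcal V$-valued function of $s$. The image of $\nabla g$ has nonempty interior. So the polynomials $q^4$ and $q^4\partial_ig\,\partial_{i'}g$, for $i\le i'$, are linearly independent, uniformly over the compact set $\Theta$. Hence the derivatives of order $l$ are controlled, and so is $\beta_0$ when $l=2$.

By induction, $\nabla^2a$ and $b''$ are controlled. For a normalized pair, $\nabla a(0)$ and $b'(0)$ are purely imaginary. Taylor's formula at $\omega e_i$ and at $\omega$ bounds them by $C(\zeta+\|\nabla^2a\|_0+\|b''\|_0)$. ∎

For one covariate the loss of derivatives can be avoided.

**Lemma 3.** *Let $d=1$ and $\max(\deg p_\theta,\deg q_\theta)=m$ for all $\theta$. If $(a,b)$ is normalized and $T(a,b)=v_0+\mathcal Lv_1$, with all functions smooth, then*
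$$\|a\|_0+\|b\|_0\le C\{\|v_0\|_0+\|v_1\|_0+\zeta(a,b)\}.$$

*Proof.* Otherwise there is a sequence with $\|a\|_0+\|b\|_0=1$ along which the term in braces tends to zero. We may assume that $\theta$ and the covariate law converge.

Put $U=G_0(a+b)-v_1$, so that $\mathcal LU=v_0$. Write $\Pi^2=\sum_{l=0}^{2m}x^l\Pi_l(y)$. Take a smooth probability density $\chi$ compactly supported in $(-\omega,\omega)$, and let $U_l(s)=\int U(s,t)\,\Pi_l(-D)\chi(t)\,dt$. The $U_l$ are uniformly bounded, and
$$\sum_{l=0}^{2m}D^lU_l=\int\chi v_0\,dt.\tag{7}$$
Integrating $2m$ times expresses $U_{2m}$ as a bounded, uniformly Lipschitz function plus a polynomial of degree below $2m$. That polynomial is bounded, so $U_{2m}$ is uniformly Lipschitz. On the other hand,
$$U_l=\gamma_l\,a+\int G_0\,b\;\Pi_l(-D)\chi\,dt+O(\|v_1\|_0),\qquad\gamma_l(s)=\int\chi(t)\,\mathbb E\big[e^{isX+itg(X)}\Pi_l(g(X))\big]dt.\tag{8}$$
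The middle term and $\gamma_l$ have bounded $s$-derivatives of every order.

Let $p_m,q_m$ be the coefficients of $x^m$ in $p,q$. Then $\Pi_{2m}(y)=(q_my-p_m)^2$. The polynomial $q_mp-p_mq$ is nonzero, because $g$ is not constant and $(p_m,q_m)\neq0$. So A2 and compactness give $\operatorname{Re}\gamma_{2m}\ge c$. It follows that $a$ is a uniformly Lipschitz function plus $o(1)$. The same argument with $s$ and $t$ exchanged applies to $b$, since the coefficient of $y^2$ in $\Pi^2$ is $q^2\ge1$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a nonzero normalized pair. This pair has $\zeta=0$, and $T(a,b)=0$ in the sense of distributions. By (7) and (8), the limit $a$ solves a linear ordinary differential equation on $[-\omega,\omega]$ with smooth data and nonvanishing leading coefficient. So $a$ is smooth, and likewise $b$. Lemma 2 gives $a=b=0$, a contradiction. ∎

Now take two DGPs $\mathfrak m$ and $\tilde{\mathfrak m}$, and mark objects belonging to the second with a tilde. Let $\mu$ be the law of $(X,g^0(X))$, let $G=\varphi_\mu$, and let $\Phi=G\varphi_N\varphi_E$ be the characteristic function of $(W,Y)$. Define
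$$\delta=\|\Phi-\tilde\Phi\|_0,\qquad A(s)=\frac{\tilde G(s,0)}{G(s,0)},\qquad B(t)=\frac{\tilde G(0,t)}{G(0,t)},\qquad v=\tilde G-GAB.$$
We cancel the errors as in Gassiat et al. (2022). The function $vG(s,0)G(0,t)$ is the transform of a difference of two probability measures on a fixed cube, and
$$vG(s,0)G(0,t)\,\varphi_N\varphi_E\tilde\varphi_N\tilde\varphi_E=\tilde\Phi(s,t)\Phi(s,0)\Phi(0,t)-\Phi(s,t)\tilde\Phi(s,0)\tilde\Phi(0,t).$$
The right side is at most $3\delta$ in modulus. By Lemma 1,
$$\|v\|_j\le C\psi_{2j}(\delta).\tag{9}$$
Also $A=\varphi_N/\tilde\varphi_N+O(\delta)$ and $B=\varphi_E/\tilde\varphi_E+O(\delta)$ on $\Omega$. So (1) gives
$$\zeta(A-1,B-1)\le C\delta.\tag{10}$$

**Lemma 4.** *If $\delta=\Delta(\mathfrak m)=\Delta(\tilde{\mathfrak m})=0$, then $G=\tilde G$.*

*Proof.* Let $g=p/q$ and $\tilde g=\tilde p/\tilde q$ be the two regression functions. By (9), $\tilde G=GAB$, and this identity extends meromorphically in $t$. By (F2), $B$ has neither zeros nor poles. Hadamard's factorization theorem gives $B(t)=e^{iy_0t}$, where $y_0$ is a difference of means. Since $|\omega y_0|<\pi$, (10) forces $y_0=0$.

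Let $\tilde R(x,u)=\tilde q(x+u)p(x)-\tilde p(x+u)q(x)$. Since $\tilde\Pi(D)\tilde G=0$ and $\tilde G=GA$, Leibniz's rule gives $I_h(s,\cdot)=0$ for $h=q\,\tilde R(\cdot,D)A(s)$. By (F1), $\tilde R(x,D)A=0$ for all $x$.

A common zero $u$ of the polynomials $\tilde R(x,\cdot)$ satisfies $\tilde g(\cdot+u)=g$. There is at most one, because $g$ has no nonzero period. There is at least one, by the Nullstellensatz and $A\ne0$. Call it $u_0$. The Nullstellensatz also gives $(D_i-u_{0i})^KA=0$ for some $K$ and all $i$. Hence $A(s)=e^{iu_0\cdot s}P(s)$ for a polynomial $P$ with $\tilde R(x,u_0+D)P=0$. Now
$$\tilde R(x,u_0+u)=-q(x)\tilde q(x+u_0)\nabla g(x)\cdot u+O(|u|^2).$$
So the top homogeneous part of $P$ is annihilated by $\nabla g(x)\cdot D$ for generic $x$. These gradients span $\mathbb R^d$, so $P$ is constant. Finally, $u_0$ is a difference of means, and (10) forces $u_0=0$. ∎

**Proposition 1 (Stability).** *Let $\eta_j=\|G-\tilde G\|_j$ and $\bar\Delta=\Delta(\mathfrak m)+\Delta(\tilde{\mathfrak m})$. For each $j$ there is $\nu$ such that*
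$$\eta_j\le C\{\psi_\nu(\delta)+\bar\Delta^2\}.$$
*Under the conditions of Lemma 3, one can take $\nu=0$ when $j=0$.*

*Proof.* Let $g=p/q$ and $\tilde g=\tilde p/\tilde q$ attain the two infima defining $\Delta$. Build $\Pi$, $\mathcal L$, $G_0$ and $T$ from $g$ and the covariate law of $\mathfrak m$. Then $\|G-G_0\|_j\le C\bar\Delta$ and $\int\Pi^2d\mu\le C\bar\Delta^2$.

Put $w=\tilde pq-p\tilde q$, so that $\Pi=q(y-\tilde g)+w/\tilde q$. By A2 and compactness, $\int w^2/\tilde q\,d\tilde\mu\ge c|w|^2$. Therefore
$$c|w|^2-C\bar\Delta|w|\le\int\Pi w\,d(\tilde\mu-\mu)\le C|w|\,\eta_{3m+1}.$$
The last step holds because moments are derivatives of $G$ and $\tilde G$ at zero. Hence $\int\Pi^2d\tilde\mu\le C(\bar\Delta^2+\eta_{3m+1}^2)$. The functions $\mathcal LG$ and $\mathcal L\tilde G$ are the transforms of $\Pi^2\mu$ and $\Pi^2\tilde\mu$, so
$$\|\mathcal LG\|_j+\|\mathcal L\tilde G\|_j\le C(\bar\Delta^2+\eta^2_{3m+1}).\tag{11}$$

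The pair $a=A-1$, $b=B-1$ is normalized and satisfies $\|a\|_j+\|b\|_j\le C\eta_j$. Moreover,
$$G_0(a+b)=\tilde G-G-Gab-(G-G_0)(a+b)-v.$$
Apply $\mathcal L$ and use (11). We obtain $T(a,b)=v_0-\mathcal Lv$, where each $C^j$ norm of $v_0$ is at most $C(\bar\Delta^2+\eta_J^2)$ for some $J$. Also $\eta_j\le C(\|a\|_j+\|b\|_j+\|v\|_j)$. Lemma 2, (9) and (10) now give
$$\eta_j\le C\{\psi_\nu(\delta)+\bar\Delta^2+\eta_J^2\}\tag{12}$$
for some $\nu$ and $J$. When Lemma 3 applies, it gives (12) with $j=\nu=0$.

By Lemma 1, $\eta_J^2\le C\psi_{2J}(\eta_0)^2=o(\eta_0)$ as $\eta_0\to0$. So there is $\eta^*>0$ such that the last term of (12) is absorbed by the left side whenever $\eta_0\le\eta^*$.

On the remaining pairs, $\delta+\bar\Delta$ is bounded away from zero. Indeed, $\Theta$, $\mathcal P$ and the set of error laws obeying (1) are compact. A sequence with $\eta_0>\eta^*$ and $\delta+\bar\Delta\to0$ would therefore have a limit contradicting Lemma 4. Since $\eta_j$ is bounded, the claim holds for these pairs after enlarging $C$. ∎

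*Proof of Theorem 2.* The characteristic function of $\mathbb P^{\mathfrak m}_{XY}$ is $\Phi(s,t)/\varphi_N(s)$, and $|\varphi_N|\ge3/4$ on the support of $\Lambda$. Hence
$$\operatorname{MMD}(\mathbb P^{\mathfrak m}_{XY},\mathbb P^{\tilde{\mathfrak m}}_{XY})\le C\{\|\mathbb P^{\mathfrak m}_{WY}-\mathbb P^{\tilde{\mathfrak m}}_{WY}\|_\star+\|\varphi_N-\tilde\varphi_N\|_0\}.\tag{13}$$
Since $\varphi_N=\Phi(\cdot,0)/G(\cdot,0)$, the last norm is at most $C(\delta+\eta_0)$.

Let $Z_n=\|\mathbb P_n-\mathbb P^{\mathfrak m}_{WY}\|_\star$. We claim that $\mathbb EZ_n\le Cr_n$. The adversary contributes at most $4\varepsilon$. For clean data, the MMD part has mean at most $n^{-1/2}$. For the supremum part, use
$$|e^{i\xi\cdot z}-e^{i\xi'\cdot z}|\le2|\xi-\xi'|^{\kappa/2}|z|^{\kappa/2}.$$
By (1), the class $\{e^{i\xi\cdot z}:\xi\in\Omega\}$ has uniformly polynomial $L^2$ bracketing numbers. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) then gives the bound $Cn^{-1/2}$.

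The definition of $\hat{\mathfrak m}$ and the subadditivity of $\psi_\nu$ give
$$\psi_\nu(\|\mathbb P^{\hat{\mathfrak m}}_{WY}-\mathbb P^{\mathfrak m}_{WY}\|_\star)+\Delta(\hat{\mathfrak m})^2\le2\psi_\nu(Z_n)+\Delta(\mathfrak m)^2+n^{-1/2}.$$
Combine this with Proposition 1, (13) and Jensen's inequality to obtain the first bound.

A posterior draw gives expected mass $O(1/n)$ to the prior. It shares the rest among the observations in proportion to independent standard exponential weights $\xi_i$. The replaced points receive expected mass at most $\varepsilon$. Replacing $\sum\xi_i$ by $n$ costs $O(n^{-1/2})$ in mean, and the same variance and bracketing bounds apply to the weighted empirical measure. So $\mathbb EZ_n\le Cr_n$ holds with the draw in place of $\mathbb P_n$, and the argument above applies unchanged.

Finally, minimize $\|\mathbb P_n-\mathbb P^{\mathfrak m}_{WY}\|_\star+\rho(\mathfrak m)$ in place of (3). Since $\|\varphi_N-\tilde\varphi_N\|_0\le2\rho(\mathfrak m)+2\rho(\tilde{\mathfrak m})$, inequality (13) bounds the risk by $C\{r_n+\rho(\mathfrak m)\}$. This step uses neither A1 nor A2. Taking the better of the two estimators bounds $R_n$, and Theorem 1 supplies the lower bound. ∎

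### A.3 Proof of Corollary 1

By A2 and compactness, the matrices $\mathbb E\,\pi\pi^{\mathsf T}$ have uniformly bounded inverses. Hence $|\theta_{\rm LS}(\mathfrak m)-\theta_{\rm LS}(\tilde{\mathfrak m})|\le C\eta_{2m}$. Apply Proposition 1 with $j=2m$ and argue as above.

For the lower bound, use the DGPs of Appendix A.1 with $\tau=c\Delta$. As $K\to\infty$, the mean of $g^0-g$ under $\mathfrak m_B$ tends to
$$\mathbb E\{g(X)-g(X+\tau Z)\}=-\tau^2g''/2,$$
and $g''\ne0$. Least-squares residuals have mean zero, so the two coefficient vectors differ by at least $c\tau^2$. ∎

### A.4 Proof of Theorem 3

The bound $C\rho$ was proved at the end of Appendix A.2. For the bound $C\Delta^2$, we may assume that $\Delta$ is small. Minimize $\|\mathbb P_n-\mathbb P^{\mathfrak m}_{WY}\|_\star$ over $\{\Delta_\infty(\mathfrak m)\le\Delta\}$. By (13), it suffices to prove
$$\limsup\|\varphi_N-\tilde\varphi_N\|_0\le C\Delta^2$$
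along every sequence of pairs in this class with $\delta\to0$. Pass to weak limits of $\mu$, $\tilde\mu$ and the error laws. In the limit, $\tilde G=GAB$ and $A=\varphi_N/\tilde\varphi_N$ on $\Omega$.

Any two support points of $\mu$ satisfy $\lambda|x-x'|\le|y-y'|+2\Delta$, and this property survives weak limits. So if $(X,V)\sim\mu$, the conditional law of $X$ given $V$ is carried by an interval of half-length $\ell=\Delta/\lambda$.

The function $A$ is meromorphic on $\mathbb C$. A pole $z$ of order $l$ is a zero of order at least $l$ of $G(\cdot,t)$ for all $|t|\le\omega$, and hence for all $t$. Thus $\mathbb E[X^je^{izX}\mid V]=0$ almost surely for $j<l$. There are countably many poles, so one conditional law works for all of them. After translation, we obtain a law on $[-\ell,\ell]$ whose characteristic function $\varphi$ vanishes at every pole, with multiplicity.

If $\ell=0$, there are no poles. Otherwise, $|\varphi(s)-1|\le e^{\ell|s|}-1$ shows that there are no poles in $|s|<(\log2)/\ell$. Jensen's formula shows that there are at most $e\ell r$ poles in $|s|\le r$. Therefore
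$$\sum_z|z|^{-2}\le2\int_{(\log2)/\ell}^\infty e\ell\,r^{-2}\,dr\le8\ell^2.$$
Exchanging the two DGPs gives the same bounds for the zeros of $A$.

Divide the Hadamard products of $\tilde G(\cdot,0)$ and $G(\cdot,0)$, and use $|\log\{(1-w)e^w\}|\le|w|^2$ for $|w|\le1/2$. This gives
$$A(s)=\exp\{iu_0s+O(\ell^2)\},\qquad|s|\le\omega,$$
where $u_0$ is the difference of the covariate means. We have $A(\omega)>0$ by (1), and $|\omega u_0|\le1/2$. Hence $u_0=O(\ell^2)$ and $\|A-1\|_0\le C\Delta^2$. ∎

### A.5 Proof of Theorem 4

Let $g=g_\theta$ have period $i\varpi$ with $\varpi>0$, and let $f_N,f_E$ be the working Gaussian densities. For real measurable $H$ with $|H|\le1$, put
$$U_H(x)=\iint H(w,y)f_N(w-x)f_E(y-g(x))\,dw\,dy.$$
These functions are holomorphic away from the poles of $g$, and locally bounded there uniformly in $H$. There are no poles on $\mathcal X$ or on $\mathcal X+i\varpi$.

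*Step 1: propagation of smallness.* Exhaust the complement of the poles by relatively compact domains. Planar Brownian motion hits $\mathcal X$ almost surely and never hits a pole. So the harmonic measure of $\mathcal X$ in these domains, slit along $\mathcal X$, increases to one. By Dini's theorem, the convergence is uniform on $\mathcal X+i\varpi$. The two-constants theorem (Ransford, 1995, Section 4.3) gives, for each $\alpha\in(0,1)$,
$$\sup_{\mathcal X+i\varpi}|U_H|\le C_\alpha\sup_{\mathcal X}|U_H|^{1-\alpha}.$$
Each derivative of $U_H$ is bounded on $\mathcal X$ uniformly in $H$. So the Gagliardo–Nirenberg inequality gives $\sup_{\mathcal X}|U_H|\le C_\alpha\|U_H\|_{L^1(\mathcal X)}^{1-\alpha}$. Consequently the linear functional
$$\Gamma(H)=\tfrac12\int_{-1}^1\{\operatorname{Re}U_H(x+i\varpi)-U_H(x)\}\,dx$$
satisfies $|\Gamma(H)|\le C_\alpha\|U_H\|_{L^1(\mathcal X)}^{1-\alpha}$ for every $\alpha\in(0,1)$.

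*Step 2: duality.* Fix an integer $J\ge\max(2,1/\gamma)$ and let $K\ge1$. The minimax theorem on the weak* compact ball of $L^\infty(\mathcal X)$, together with Step 1, gives
$$\min_{\|\sigma\|_\infty\le K}\sup_H\Big\{\Gamma(H)-\int\sigma U_H\Big\}=\sup_H\{\Gamma(H)-K\|U_H\|_{L^1}\}\le C_JK^{-J}.$$
Taking $H=\pm1$ shows that a minimizer has $|\int\sigma|\le C_JK^{-J}$. Subtracting its mean gives a function $\sigma$ with
$$\int\sigma=0,\qquad\|\sigma\|_\infty\le2K,\qquad\sup_H\Big|\Gamma(H)-\int\sigma U_H\Big|\le C_JK^{-J}.$$

*Step 3: two DGPs.* Put $\lambda=1/(4K)$. Both DGPs have regression function $g$ and outcome noise $F_E$. The first has covariate density $1/2+\lambda\sigma$ and ME law $F_N$. The second has a uniform covariate and ME density
$$f_N(u)+\lambda\{\operatorname{Re}f_N(u+i\varpi)-f_N(u)\}=f_N(u)\big[1+\lambda\{e^{\varpi^2/(2\varsigma^2)}\cos(\varpi u/\varsigma^2)-1\}\big],$$
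where $\varsigma^2$ is the variance of $F_N$. This perturbation is of the kind used in Stieltjes's lognormal moment example. For small $\lambda$ it is a symmetric probability density that obeys (1) and lies within $C\lambda$ of $F_N$ in total variation.

Since $g(x+i\varpi)=g(x)$, the expectations of $H(W,Y)$ under the two DGPs differ by $\lambda\{\int\sigma U_H-\Gamma(H)\}$. The observed laws are therefore within $C_J\lambda^J$ in total variation.

The second ME law has characteristic function $\varphi_{F_N}(s)\{1+\lambda(\cosh\varpi s-1)\}$. Hence, on the support of $\Lambda$, the characteristic functions $\varphi_1,\varphi_2$ of the two targets satisfy
$$\varphi_1=\varphi_2\{1+\lambda(\cosh\varpi s-1)\}+O(\lambda^J).$$
By (2), their MMD is at least $c\lambda$ for small $\lambda$. Choose $\lambda=c_J\min(\rho,n^{-1/J})$ and apply the two-point bound. ∎

## B Sufficient conditions for Assumptions A2–A3

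Suppose $d=1$ and $g_\theta$ is strictly monotone. Then the conditional expectation in A2 equals $h(X)/q_\theta(X)^2$. This cannot vanish almost surely when $X$ has a density. The class of densities bounded by 2 is weakly closed, and it satisfies A3 with any smooth $f\le1$ supported in $(-1,1)$.

**Proposition 2.** *Under A1, the laws on $\mathcal X$ that satisfy the rank condition for every $\theta\in\Theta$ form a weakly open and dense set.*

*Proof.* Failure means that $I_h(0,\cdot)\equiv0$ for some $\theta$ and some unit vector $h$. By compactness this is a closed condition.

For density, let $J=\dim\mathcal V$. Take $K>3J^2+J$ points such that no nonzero element of $\mathcal V$ vanishes at $J$ of them. Almost every $K$-tuple has this property. Fix real polynomials $p,q,h$, with $h\ne0$, $p/q$ nonconstant and $q$ positive at the points.

Each level set of $p/q$ contains fewer than $J$ of the points, and $h$ is nonzero at more than $K-J$ of them. So failure of the rank condition imposes more than $3J$ nontrivial linear constraints on the $K$ weights. These constraints have disjoint supports and are therefore independent. The triple $(p,q,h)$ ranges over a set of dimension at most $3J$. Hence the bad weights form a semialgebraic cone of dimension less than $K$. Almost every choice of weights is thus good, and the resulting laws are weakly dense. ∎

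This open set contains a smooth density supported in the interior of $\mathcal X$. A small closed weak neighbourhood of that density satisfies both A2 and A3, in any dimension.
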